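# Greedy approximations for survivable networks with node weights and power costs

Claude

*Autonomous unpublished manuscript*

**Abstract** In an undirected graph with node weights, we seek a cheapest node set that provides prescribed numbers of disjoint paths between pairs of terminals. Let $T$ be the set of terminals and $k$ the largest requirement. For both edge-disjoint and element-disjoint paths, the best ratio previously known is $O(k\log|T|)$. We give a deterministic greedy algorithm with ratio $O(k+\log|T|)$ for edge-disjoint paths and $O(\log k+\log|T|)$ for element-disjoint paths. Unless P = NP, these ratios are optimal up to a constant factor for $k=O(\log|T|)$ and for $k=|T|^{O(1)}$, respectively. The first ratio carries over to asymmetric power assignment with edge-connectivity requirements. For the minimum-power spanning tree with asymmetric weights and maximum degree $\Delta\ge2$, we obtain the ratio $2+\ln(\Delta-1)$, whose leading term is optimal unless P = NP.

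**Keywords** Greedy approximations · Survivable network design · Node weights · Power assignment

## 1 Introduction

Let $G=(V,E)$ be an undirected multigraph with nonnegative node weights $w$. Some pairs $s,t$ of nodes have a positive integer *requirement* $r(s,t)\le k$. The nodes occurring in these pairs form the set $T$ of *terminals*. Each nonterminal $x$ has a *capacity* $b(x)\in\{1,\dots,k\}$. A set $X$ with $T\subseteq X\subseteq V$ is *feasible* if, for each such pair, $G[X]$ contains $r(s,t)$ edge-disjoint $s$–$t$ paths, at most $b(x)$ of which pass through any nonterminal $x$. The problem

$$\min\{w(X): X\text{ is feasible}\}$$

is *Node-Weighted Survivable Network Design*. It is the *edge-connectivity* version when all capacities equal $k$, and the *element-connectivity* version when all equal 1. We assume that $V$ is feasible and write $opt$ for the optimum. Every solution contains $T$, so we may give the terminals weight zero.

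Wan, Du, Pardalos and Wu [18] analyzed the greedy algorithm for submodular cover with submodular cost. Their ratio is the curvature of the cost times a harmonic number. Applied to stars, it gives $2H(\Delta)$ for the minimum-power spanning tree with asymmetric weights. Logarithmic ratios had been obtained earlier for that problem [3] and for node-weighted Steiner forests [11].

For networks that must survive failures, the known ratios are again products. Nutov obtained $O(k\log|T|)$ for edge-connectivity [13] and for element-connectivity [14]. The same bound holds for edge-connectivity with power costs and the more general activation costs of Panigrahi [16]; see [8, 15]. To our knowledge these bounds have not been improved in general graphs (see the table in [5]). They arise from raising the connectivity in $k$ phases and paying a logarithm in each. Charging each phase to a fraction of the optimum, as in [9], still leaves a product of two logarithms, which is the bound reached for a related directed problem in [4]. By comparison, edge-connectivity with edge weights has ratio 2 [10], and asymmetric power assignment with degree requirements alone has a logarithmic ratio [2].

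We show that the logarithm need be paid only once. The algorithm is outlined in Table 1. It keeps a *level* $\ell(v)$ on each node, so that a cut lacking $j$ paths always contains a node of level at least $j$. It then acts greedily on the potential

$$\Phi=\sum_{v:\ \ell(v)>0}16^{\ell(v)}.$$

One purchase can lower nodes of many different levels, so all $k$ phases advance together. The initial value of $\ln\Phi$ is $O(k+\log|T|)$.

**Table 1** Greedy algorithm with levels

| Greedy Algorithm GL |
|---|
| $X\leftarrow\{x: w(x)=0\}$; give level $k$ to the terminals and level 0 to all other nodes; |
| While $X$ is not feasible do |
| &emsp; lower levels at no cost as long as possible; |
| &emsp; starting from a small price $\lambda$, double $\lambda$ until the scan of Sect. 2 finds a move; |
| &emsp; add the nodes of the move to $X$ and update the levels; |
| Output $X$. |

Two ingredients are borrowed. Uncrossing the most deficient cuts goes back to [9, 19]. Growing dual balls one at a time, until a collision yields a cheap purchase, is the method of [1] for node-weighted Steiner forests. What is new is the level function with its exponential potential, and the way a large ball passes through smaller ones and collects their potential.

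Our results are as follows.

1. Node-Weighted Survivable Network Design has ratio $O(k+\log|T|)$ for edge-connectivity and $O(\log(k|T|))$ for element-connectivity. Both follow from one theorem for general capacities.
2. Asymmetric power assignment with edge-connectivity requirements has ratio $O(k+\log|T|)$. Node-weighted design with vertex-connectivity requirements has a randomized ratio $O(k^3\log|T|\log(k|T|))$.
3. The minimum-power spanning tree with asymmetric weights has ratio $2+\ln(\Delta-1)$ for $\Delta\ge 2$.

The term $\log|T|$ is necessary unless P = NP, because the case $k=1$ contains Set Cover [7, 11]. For edge-connectivity, a polylogarithmic ratio for all $k$ would give one for the densest subgraph problem with a prescribed number of nodes [13]. We do not determine the best dependence on $k$ in that version.

## 2 Node-weighted survivable networks

We prove the general theorem and then give two applications. Let $b$ be the largest capacity of a node of positive weight. Thus $1\le b\le k$.

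**Theorem 2.1** *Algorithm GL runs in polynomial time and returns a feasible set of weight at most*

$$50\left(1+\ln(k|T|)+3b\ln\frac{ek}{b}\right)opt .$$

*In particular, the ratio is $O(k+\log|T|)$ for edge-connectivity and $O(\log(k|T|))$ for element-connectivity.*

*Proof* Nodes of the current set $X$ are called *bought*, and from now on they count as having weight zero. Unbought nodes are nonterminals of positive weight. An edge is *old* if both its ends are bought, and *new* otherwise.

*Cuts and levels.* A *cut* is a map $S:V\to\{0,\frac12,1\}$ that takes only the values 0 and 1 on terminals. Write $A\wedge B$ and $A\vee B$ for the pointwise minimum and maximum, and put $\bar B=1-B$. An edge *crosses* $S$ if its ends have values 0 and 1. An edge crossing neither $A$ nor $B$ crosses none of $A\wedge B$, $A\vee B$ and $A\wedge\bar B$. An edge set crosses $S$ if one of its edges does.

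Let $R(S)$ be the largest $r(s,t)$ with $S(s)\ne S(t)$, or 0 if there is no such pair. Define

$$\mathrm{cap}(S)=|\{\text{old edges crossing }S\}|+\sum_{S(x)=1/2}b(x),\qquad \mathrm{def}(S)=R(S)-\mathrm{cap}(S).$$

By Menger's theorem, $X$ is feasible if and only if $\mathrm{def}(S)\le0$ for all cuts $S$.

The function $\mathrm{cap}$ is invariant under $S\mapsto\bar S$. It is also submodular, since each edge contributes a convex function of the difference of two coordinates and each node contributes a function of one coordinate. The function $R$ depends only on the terminals of value 1 and is well known to be skew-supermodular [10]. Hence for any cuts $A,B$,

$$\mathrm{def}(A)+\mathrm{def}(B)\le\max\{\mathrm{def}(A\wedge B)+\mathrm{def}(A\vee B),\ \mathrm{def}(A\wedge\bar B)+\mathrm{def}(\bar A\wedge B)\}.\tag{1}$$

Levels lie in $\{0,\dots,k\}$. A node of positive level is a *token*, and all tokens will be bought nodes. Let $\ell(S)$ be the largest level of a node with $S(x)=1$, or 0 if there is no such node. We maintain the invariant

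$$\mathrm{def}(S)\le\ell(S)\quad\text{for every cut }S.\tag{2}$$

It holds at the start. Call $S$ *tight* if $\mathrm{def}(S)=\ell(S)\ge1$.

An unbought node $x$ has level zero and meets no old edge. Hence a tight cut never has $S(x)=\frac12$, since changing this value to 0 would violate (2). Moreover, switching $S(x)$ between 0 and 1 changes neither $\mathrm{def}(S)$ nor $\ell(S)$.

For a token $v$, let $\mathcal R_v$ be the family of tight cuts in which $v$ has value 1 and every other node of value 1 has a lower level. If $\mathcal R_v$ is empty, then $\ell(v)$ can be lowered by one without violating (2). These are the free steps of Table 1. Below we assume that every $\mathcal R_v$ is nonempty.

**Claim 1** *The family $\mathcal R_v$ is closed under $\wedge$ and $\vee$. Moreover, let $A\in\mathcal R_v$ and let $B$ be tight.*

*(a) If $\ell(B)\ge\ell(v)$, then $A\wedge B$ or $A\wedge\bar B$ belongs to $\mathcal R_v$.*

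*(b) If $\ell(B)\le\ell(v)$ and $B(v)\ne1$, then $A\vee B$ or $A\wedge\bar B$ belongs to $\mathcal R_v$.*

Combining (1) and (2) leaves two cases:

- $A\wedge B$ and $A\vee B$ are tight, and their levels are the smaller and the larger of $\ell(A),\ell(B)$;
- $A\wedge\bar B$ and $\bar A\wedge B$ are tight, with levels $\ell(A)$ and $\ell(B)$.

A tight cut of level $\ell(v)$ that lies below $A$ belongs to $\mathcal R_v$. This proves (a), and it proves (b) in the second case. In the first case of (b), $A\wedge B$ does not have value 1 at $v$. So $\ell(B)<\ell(v)$, and $A\vee B\in\mathcal R_v$. Finally, if $B\in\mathcal R_v$, the second case is impossible because $(A\wedge\bar B)(v)=0$. This gives the closure and proves the claim.

Let $M_v$ be the largest member of $\mathcal R_v$. It has value 1 at every unbought node.

Claim 1 also bounds the number of tokens. Let $u\ne v$ have the same level, and let $A$ and $B$ be the smallest members of $\mathcal R_u$ and $\mathcal R_v$. Since $B(u)\neq1$, part (a) gives $A\wedge\bar B\in\mathcal R_u$, and so $A\le\bar B$. Each of $A$ and $B$ has value 1 at some terminal, and they have no such terminal in common. Hence there are at most $m=k|T|$ tokens.

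*Links.* Give each bought node $x$ two *states* $x^-$ and $x^+$. Give each unbought node a single state $x=x^-=x^+$. A tight cut $S$ *holds* $x^-$ if $S(x)\ge\frac12$, and holds $x^+$ if $S(x)=1$.

For each token $v$, define a digraph $D_v$ on the states. Every new edge $zx$ gives two *edge arcs*, $z^+\to x^-$ and $x^+\to z^-$. The edge crosses a tight cut exactly when one of these arcs leaves the set of states held by the cut. There is also a *free arc* $\sigma\to\sigma'$ whenever every member of $\mathcal R_v$ holding $\sigma$ holds $\sigma'$.

An *exit* is a state not held by $M_v$. Exits are states of bought nodes, and they have free arcs to all states. A free arc from a non-exit never enters a different state that is an unbought node, because the value of that node can be switched to 0.

We use the following consequence of Claim 1.

(∗) A set of states that contains $v^+$, contains no exit, and is closed under free arcs is exactly the set of states held by some member of $\mathcal R_v$.

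To see this, take for each state in the set the smallest member holding it, and form the join of these members.

A *link from $v$ to $\sigma$* is a set of new edges that crosses every member of $\mathcal R_v$ not holding $\sigma$. The edges used by a path from $v^+$ to $\sigma$ in $D_v$ form such a link. There is a converse.

(∗∗) If $F$ is a link from $v$ to $\sigma$, then $D_v$ has a simple path from $v^+$ to $\sigma$ whose unbought nodes, except possibly $\sigma$, are all ends of edges of $F$.

Indeed, consider the states reachable from $v^+$ by free arcs and arcs of $F$. If they include an exit, they include every state. Otherwise, by (∗), they are the states of a member of $\mathcal R_v$ not crossed by $F$, and this member holds $\sigma$. So $\sigma$ is reachable in both cases. Free arcs are transitive, so a path with the fewest arcs has no two consecutive free arcs. This proves (∗∗).

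**Claim 2** *Let $F$ be a link from $v$ to an unbought node $x$. Let $B$ be tight, and suppose that $F$ crosses neither $M_v$ nor $B$.*

*(a) If $\ell(B)\ge\ell(v)$, then $B(x)=B(v)$.*

*(b) Suppose that $\ell(B)\le\ell(v)$, that $F$ is an inclusion-minimal link, and that $B(y)=1$ for an end $y$ of some edge of $F$. Then $B(x)=1$.*

For (a), one of $M_v\wedge B$ and $M_v\wedge\bar B$ belongs to $\mathcal R_v$. It is not crossed by $F$, so it has value 1 at both $v$ and $x$.

For (b), we may assume $B(v)\neq1$, since otherwise (a) applies. Let $e\in F$ be an edge at $y$. By minimality, some $A\in\mathcal R_v$ with $A(x)=0$ is crossed by $e$ and by no other edge of $F$. Both ends of $e$ have value at least $\frac12$ in $B$, so $e$ crosses neither $A\vee B$ nor $A\wedge\bar B$. No other edge of $F$ crosses them either. By Claim 1(b), one of these two cuts belongs to $\mathcal R_v$, and so it has value 1 at $x$. Since $A(x)=0$, it must be $A\vee B$, and $B(x)=1$. The claim follows.

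*The scan.* Fix a price $\lambda>0$, and give each token the *prize* $\pi_v=\lambda16^{\ell(v)}$. Process the tokens in nondecreasing order of level. Each completed token $u$ leaves a nonnegative *load* $a_u(x)$ on every unbought node $x$. When the turn of $v$ comes, the *reduced weight* of $x$ is

$$w_v(x)=w(x)-\sum_{u\text{ before }v}a_u(x).$$

Measure a path of $D_v$ by the pair $(\sum w_v(x),\sum w(x))$, summed over its unbought nodes, and compare pairs lexicographically. Compute a shortest-path tree from $v^+$. For a state $\sigma$, use the following notation:

- $P(\sigma)$ is the tree path to $\sigma$;
- $d_v(\sigma)$ is the reduced weight of $P(\sigma)$, or $\infty$ if $\sigma$ is unreachable;
- $U(\sigma)$ is the set of earlier tokens that have positive load on some node of $P(\sigma)$.

A state is *inner* if $d_v(\sigma)<\pi_v$. An inner state is a *stop* if it is an exit or if $\pi(U(\sigma))\ge\pi_v/6$. If there is a stop, the scan ends with a move described below. Otherwise $v$ is completed, and $a_v(x)$ is defined as the length of the interval

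$$[\,d_v(x)-w_v(x),\ d_v(x))\ \cap\ [0,\pi_v).$$

Unreachable nodes get load zero. Thus $a_v(x)\le\min\{w_v(x),\pi_v\}$, and $a_v(x)=w_v(x)$ for inner $x$. In particular, reduced weights stay nonnegative.

**Claim 3** *(a) While $v$ is processed, $w(P(\sigma))\le d_v(\sigma)+6\pi(U(\sigma))$ for every reachable state $\sigma$.*

*(b) If $v$ is completed and $a_v(x)>0$, there is a link $L(v,x)$ from $v$ to $x$ that does not cross $M_v$. The ends of its edges, other than $x$, have total weight at most $2\pi_v$, and they have reduced weight zero for all later tokens.*

We use induction along the scan. For (a), fix $u\in U(\sigma)$. Let $x$ and $x'$ be the first and last nodes of $P(\sigma)$ with positive load from $u$. Replace the part of the path between them by $L(u,x)\cup L(u,x')$, and call the resulting edge set $F$.

This set is a link from $v$ to $\sigma$. To see this, let $A\in\mathcal R_v$ be a member not crossed by $F$. The initial part of the path gives $A(x)=1$. Since $\ell(A)\ge\ell(u)$, Claim 2(a) for $u$ gives $A(x')=A(u)=A(x)=1$. The final part of the path then shows that $A$ holds $\sigma$.

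By (∗∗), $F$ yields a path to $\sigma$. Its reduced weight is at most $d_v(\sigma)$, because the inserted nodes have reduced weight zero. By the lexicographic choice, its weight is therefore at least $w(P(\sigma))$. The inserted nodes weigh at most $4\pi_u$, so the nodes of $P(\sigma)$ strictly between $x$ and $x'$ weigh at most $4\pi_u$. Adding the loads on $x$ and $x'$, we find that $u$ puts load at most $6\pi_u$ on $P(\sigma)$. Summing over $u$ proves (a).

For (b), let $L(v,x)$ consist of the edges of $P(x)$. Since $a_v(x)>0$, the predecessor $\sigma$ of $x$ is inner, and so are all states before it. None of them is a stop. Hence $M_v$ holds every state of the path, and no edge of the path crosses $M_v$. By (a),

$$w(P(\sigma))\le\pi_v+6\cdot\pi_v/6=2\pi_v.$$

The unbought nodes of $P(\sigma)$ are inner, so $v$ uses up their reduced weight. This completes the induction.

**Claim 4** *If the scan finds a stop, we can buy nodes of total weight at most $25\lambda\,\delta$ and change the levels so that (2) is preserved and $\Phi$ decreases by $\delta>0$.*

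Let the stop be found while $v$ is processed. Choose a stop $\sigma$ with no other stop on $P(\sigma)$. In the moves below, no level falls by more than one, and buying nodes never increases a deficiency. Hence (2) needs to be checked only for cuts that were tight and are not crossed by the edges that become old.

Suppose first that $\sigma$ is an exit. It is a state of a bought node and carries no load. So $U(\sigma)$ equals the corresponding set for its predecessor, and $w(P(\sigma))\le2\pi_v$ by Claim 3(a). Buy the nodes of $P(\sigma)$ and lower $\ell(v)$ by one. The edges of the path cross every member of $\mathcal R_v$, so (2) is preserved. Also $\lambda\delta\ge\frac{15}{16}\pi_v$, which gives the stated bound.

Now suppose that $\sigma$ is not an exit. Put $U=U(\sigma)$, so that $\pi(U)\ge\pi_v/6$. The predecessor of $\sigma$ is not a stop, so $\sigma$ carries a positive load and is an unbought node $c$. The edge set $F$ of $P(c)$ does not cross $M_v$. For each $u\in U$, choose a node $x_u$ of $P(c)$ with $a_u(x_u)>0$. The move has three parts:

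- buy the nodes of $P(c)$ and of all the links $L(u,x_u)$, $u\in U$;
- give $c$ the present level of $v$;
- lower the level of every token in $U\cup\{v\}$ by one.

By Claim 3, the weight bought is at most $\pi_v+6\pi(U)+2\pi(U)\le14\pi(U)$. On the other hand,

$$\lambda\delta\ \ge\ \tfrac{15}{16}\bigl(\pi_v+\pi(U)\bigr)-\pi_v\ \ge\ \tfrac9{16}\pi(U).$$

Since $14\cdot\frac{16}{9}<25$, the bound on the weight holds.

It remains to check (2). All levels in this paragraph are those before the move. Let $B$ be a tight cut crossed by none of the links used, and choose a token $u$ with $B(u)=1$ and $\ell(u)=\ell(B)$. If $u$ is not lowered, there is nothing to prove. Otherwise it suffices to show that $B(c)=1$, since $c$ receives level $\ell(v)\ge\ell(u)$. If $u=v$, this follows from Claim 2(a). If $u\in U$, Claim 2(a) gives $B(x_u)=1$, and we may assume $x_u\ne c$. Let $F'\subseteq F$ be an inclusion-minimal link from $v$ to $c$. Some edge of $F'$ ends at $x_u$. Otherwise (∗∗) would give a path to $c$ on a proper subset of the unbought nodes of $P(c)$, and that path would be lexicographically shorter. Claim 2(b) now gives $B(c)=1$. This proves Claim 4.

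Define

$$\Psi=\sum_{v\text{ token}}16^{\ell(v)}\left\lceil\frac{\ell(v)}b\right\rceil .$$

**Claim 5** *If the scan finds no stop, then $\lambda\Psi\le opt$.*

Let $O$ be an optimal solution. Fix a token $v$ and a radius $t\in[0,\pi_v)$. The states with $d_v\le t$ include no exit, and they are closed under free arcs. By (∗), they are the states held by some $S\in\mathcal R_v$. Let

$$N(t)=\{x\in O\setminus X:\ d_v(x)-w_v(x)\le t<d_v(x)\}.$$

The nodes of $N(t)$ have value 0 in $S$. Suppose that a new edge $zx$ crosses $S$, with $S(x)=0$. Then $d_v(z^+)\le t<d_v(x^-)$. Hence $x$ is unbought and $d_v(x)-w_v(x)\le t$.

Change the value of every node of $N(t)$ to $\frac12$. The resulting cut has the same requirement as $S$, and the only edges of $G[X\cup O]$ crossing it are old edges that cross $S$. Since $X\cup O$ is feasible,

$$b\,|N(t)|\ \ge\ \mathrm{def}(S)=\ell(v).$$

Integrating over $t$ gives

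$$\sum_{x\in O\setminus X}a_v(x)\ge\pi_v\lceil\ell(v)/b\rceil .$$

Now sum over all tokens. The total load on any node is at most its weight, so the claim follows.

*The ratio.* If the loop of Table 1 is entered, then $opt$ is at least the smallest positive weight $w_{\min}$. In each iteration, start with $\lambda=w_{\min}/\Psi$ and double $\lambda$ until the scan finds a stop. By Claim 5, this happens with $\lambda\le2\,opt/\Psi$. By Claim 4, the move then costs at most $50\,opt\cdot\delta/\Psi$.

There are at most $m$ tokens, so the convexity of $x\log x$ gives

$$\sum_v16^{\ell(v)}\ell(v)\ge\Phi\log_{16}(\Phi/m).$$

Therefore $\Psi\ge\psi(\Phi)$, where

$$\psi(y)=y\max\left\{1,\ \tfrac1b\log_{16}\tfrac ym\right\}.$$

The function $\psi$ is increasing. The potential never increases, starts at no more than $m16^k$, and is at least 1 whenever it is positive. A move that brings it to zero has $\delta/\Psi\le1$. Hence the sum of $\delta/\Psi$ over all moves is at most

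$$
\begin{aligned}
1+\int_1^{m16^k}\frac{dy}{\psi(y)}
&=1+\int_1^{m16^b}\frac{dy}{y}+\int_{m16^b}^{m16^k}\frac{b\,dy}{y\log_{16}(y/m)}\\
&=1+\ln m+b\ln16+b\ln16\cdot\ln\frac kb\\
&\le1+\ln(k|T|)+3b\ln\frac{ek}b .
\end{aligned}
$$

This is the stated ratio.

*The running time.* Since $V$ is feasible, $k\le|E|$. A move of the second kind buys an unbought node and raises the sum of the levels by at most $k$. Every other move or free step lowers that sum. So there are $O(k|V|)$ steps, and each needs polynomially many doublings of $\lambda$.

To construct $D_v$, we must decide whether some member of $\mathcal R_v$ holds $\sigma$ but not $\sigma'$. These two conditions are bounds on individual values of a cut. So are the conditions $S(v)=1$ and $S(u)\le\frac12$ for the other tokens $u$ with $\ell(u)\ge\ell(v)$. Under such bounds, a cut of largest positive deficiency can be found by one minimum-cut computation for each ordered terminal pair, in the usual network with split nodes. By (2), the desired member exists exactly when this deficiency equals $\ell(v)$. Exits and empty families are recognized in the same way. The rest of the scan consists of shortest-path computations on numbers of polynomial length. □

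Our first application is the fault-tolerant form of the power assignment problem in [18]. Each edge $uv$ of an undirected graph has two nonnegative thresholds, $w(uv)$ at $u$ and $w(vu)$ at $v$. A power assignment $p$ *activates* the edge if $p(u)\ge w(uv)$ and $p(v)\ge w(vu)$. We wish to minimize $\sum_vp(v)$ so that the activated edges contain $r(s,t)$ edge-disjoint paths for each terminal pair.

**Corollary 2.2** *Asymmetric power assignment with edge-connectivity requirements has a deterministic polynomial-time $O(k+\log|T|)$-approximation.*

*Proof* We build a node-weighted instance with all capacities equal to $k$. Keep each node $v$, with weight zero. For each threshold $q$ at $v$, add a node $(v,q)$ of weight $q$, joined to $v$ by $k$ parallel edges. Replace each edge $e=uv$ by two adjacent nodes $e_u,e_v$ of weight zero. Join $e_u$ to every $(u,q)$ with $q\ge w(uv)$, and join $e_v$ to every $(v,q)$ with $q\ge w(vu)$.

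In an optimal power assignment, each positive $p(v)$ is a threshold at $v$. The nodes $(v,p(v))$, together with all nodes of weight zero, form a feasible set of the same cost. Conversely, given a feasible set, let $p(v)$ be the largest $q$ for which $(v,q)$ is chosen, or 0 if there is none. A path between terminals can use the edge $e_ue_v$ only if $p$ activates $e$. Edge-disjoint paths therefore map to edge-disjoint walks of activated edges, and the cost does not increase. Theorem 2.1 now applies. □

The second application concerns *vertex-connectivity* requirements, where the $r(s,t)$ paths must be internally disjoint.

**Corollary 2.3** *Node-weighted design with vertex-connectivity requirements has a randomized polynomial-time $O(k^3\log|T|\log(k|T|))$-approximation.*

*Proof* Chuzhoy and Khanna [6] give a randomized construction of $O(k^3\log|T|)$ sets $T_i\subseteq T$ that has the following property with high probability. For every terminal pair and every set of at most $k-1$ other terminals, some $T_i$ contains the pair and avoids the set.

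For each $i$, keep only the requirements inside $T_i$ and solve the resulting element-connectivity instance. An optimal solution of the original instance is feasible for each of these instances. Take the union of the solutions. If fewer than $r(s,t)$ edges and nodes other than $s,t$ are deleted, choose a set $T_i$ that contains $s,t$ and no deleted node. Each deletion destroys at most one of the $r(s,t)$ paths provided by the $i$-th solution. Hence the union is feasible, and Theorem 2.1 bounds its weight. □

The same reduction, applied with the earlier ratio, gives $O(k^4\log^2|T|)$ [14].

## 3 Minimum-power spanning trees

In this section the activated edges need only contain a spanning tree, and the thresholds are positive. This is the problem *Min-Power Spanning Tree in Digraphs* of [18]. Let $\Delta\ge2$ be the maximum degree of the graph.

The factor 2 in the ratio $2H(\Delta)$ arises because each node pays once as the center of a star and once as a leaf. Only the first payment needs to be multiplied by the logarithm. To show this, we move the second payment into a fractional potential and use the integration argument of [18, Theorem 3.1]. Potentials of this kind come from the relative greedy method for Steiner trees [20], and a similar split was used for activation edge covers in [12].

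**Theorem 3.1** *Min-Power Spanning Tree in Digraphs has a deterministic polynomial-time $(2+\ln(\Delta-1))$-approximation.*

*Proof* Take as ground set the pairs $(v,q)$, where $q$ is a threshold at $v$, and let the pair $(v,q)$ cost $q$. For a set $Y$ of pairs, let $c(Y)$ be its total cost. Define the length of an edge $uv$ with respect to $Y$ as the smallest of the following values that apply:

- $w(uv)+w(vu)$;
- $w(uv)$, if $Y$ contains a pair $(v,q)$ with $q\ge w(vu)$;
- $w(vu)$, if $Y$ contains a pair $(u,q)$ with $q\ge w(uv)$.

Let $g(Y)$ be the length of a minimum spanning tree. That tree can be activated with total power at most $c(Y)+g(Y)$.

The value $g(Y)$ is the integral, over $t\ge0$, of the number of components formed by the edges of length at most $t$, minus one. For fixed $t$, these edges are the union of a fixed set and one set for each member of $Y$. Since the graphic rank is increasing and submodular, so is $g(\emptyset)-g(Y)$.

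Let $p$ be an optimal assignment and let $Y^*$ consist of the pairs $(v,p(v))$. Root a spanning tree activated by $p$ at any node. With respect to $Y^*$, the edge from a node $u$ to its parent has length at most $p(u)$. Hence

$$c(Y^*)=opt,\qquad g(Y^*)\le opt,\qquad g(\emptyset)\le\Delta\cdot opt .$$

Start with $Y=\emptyset$. As long as some pair decreases $g$ by more than its cost, add a pair with the largest decrease per unit cost. By submodularity, this largest ratio is always at least $(g(Y)-opt)/opt$. Therefore $g(Y)\le2\,opt$ at termination.

Put $\varphi(y)=1$ for $y\le2\,opt$, and $\varphi(y)=opt/(y-opt)$ otherwise. This function is nonincreasing. A step that lowers $g$ from $y$ to $y'$ costs at most $\varphi(y)(y-y')\le\int_{y'}^y\varphi$. For the final set $Y$ we also have $g(Y)=\int_0^{g(Y)}\varphi$. Thus

$$c(Y)+g(Y)\le\int_0^{\Delta\cdot opt}\varphi(y)\,dy=\bigl(2+\ln(\Delta-1)\bigr)\,opt .\qquad\square$$

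The leading term cannot be improved unless P = NP. Trevisan [17] showed that Set Cover with sets of size at most $B$ is NP-hard to approximate within $\ln B-O(\ln\ln B)$. Given such an instance, place one node for each set on a path. Represent each element by a separate path with one node for each set containing it, and join that node to the node of the set. Give these joining edges threshold 1 at the set node, and make all other thresholds negligibly small. The maximum degree is at most $B+2$, and the activated graph is connected, at negligible further cost, exactly when the set nodes with power at least 1 form a cover.
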